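\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\expect}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\bits}{\mathbb B}
\newcommand{\indic}{\mathbf 1}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\lplus}{\stackrel{+}{<}}
\newcommand{\lmul}{\stackrel{\times}{<}}

\title{Myopic AIXI makes quadratically many prediction errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reinforcement learner can be used as a sequence predictor by rewarding its correct guesses. In 2000, Hutter proved that AIXI with horizon one makes at most $2^{K+O(1)}$ errors on a computable sequence of complexity $K$. He conjectured that the true bound is $O(K)$, as it is for Solomonoff induction, and left longer horizons open. We disprove the conjecture and show that the worst case is $K^{2+o(1)}$. For every universal Turing machine, we prove the following. (i)~\emph{Capability:} with horizon one, AIXI makes $O(K^2(\log\log K)^{1+\epsilon})$ errors. (ii)~\emph{Failure:} on infinitely many sequences, it makes $\Omega(K^2\log\log K/\log K)$ errors. With any geometric discount, it errs forever on some eventually periodic sequence, and we determine exactly which computable discounts allow it to learn every computable sequence. Our starting point is the observation of Ebtekar and Cohen that a universal prior anticipates a change of regime at every moment that is easy to describe.
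\end{abstract}

\section{Introduction}

AIXI is the Bayesian agent that maximizes expected reward under a universal prior \citep{hutter2000,hutter2005}. It is meant to extend Solomonoff induction \citep{solomonoff1978} from prediction to action, so a basic test is whether it can still predict. Fix a binary sequence $z$, let the agent guess $z_t$ at time $t$, and pay it $1$ for a correct guess and $0$ otherwise. The guesses do not affect $z$, and each reward reveals $z_t$, so there is nothing to explore. If $z$ has a program of length $K(z)$, Solomonoff's predictor makes at most $K(z)+O(1)$ errors.

For AIXI with horizon one, \citet{hutter2000} proved a bound of $2^{K(z)+O(1)}$ errors; see also \citet[Section~6.2.2]{hutter2005} and \citet[Section~5.1]{hutter2007}. He conjectured that a bound proportional to $K(z)$ holds, and left the analysis of longer horizons as a challenge. The difficulty is that AIXI does not know it is predicting. It may believe that both guesses are unlikely to be rewarded, in which case an error teaches it very little. To our knowledge, the exponential bound has not been improved, and no superlinear lower bound is known for any universal machine.

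We settle the conjecture using an idea from AI safety. \citet{ebtekar2026} observe that at any moment that a short program can recognize, the universal prior gives substantial probability to an abrupt change of regime. They show this with an environment that imitates the prior until that moment, and pays the minimal reward afterward. Their ``Golden Handcuffs'' agent receives rewards near the top of its range, so it has much to lose from such a change, and avoids novelty.

An agent that keeps guessing wrong is at the bottom of its range, and the same possibility now works in its favor. We use the environment that imitates the prior until the $e$'th error, and then turns into a fresh prediction task. However badly the agent has been misled, these environments keep reviving the hypothesis that it is being asked to predict. Their weights must be summable over $e$, however, and a similar budget limits every hope that is repeatedly disappointed. Consequently, a small but reliable income is enough to handcuff the agent to the wrong guess for a long time.

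The two effects balance at a quadratic number of errors. For every universal prior, AIXI with horizon one makes $O(K^2(\log\log K)^{1+\epsilon})$ errors on sequences of complexity $K$ (\Cref{thm:upper}), and $\Omega(K^2\log\log K/\log K)$ errors on infinitely many of them (\Cref{thm:lower}). Foresight makes matters worse. Discounted AIXI learns every computable sequence if and only if the present step asymptotically carries all of the remaining discount weight (\Cref{thm:discount}). If the sequence comes from a biased coin, all of these agents have a positive probability of guessing the rarer outcome forever (\Cref{thm:noise}).

\Cref{sec:related} discusses earlier work, and \Cref{sec:notation,sec:agent} set up the notation and the agents. \Cref{sec:capability} presents the upper bound together with the three lemmas on which it rests. \Cref{sec:failure} proves the negative results. \Cref{sec:discussion} describes what remains open, and \Cref{sec:conclusion} concludes. The proof of the upper bound is completed in Appendix~\ref{apx:proofs}.

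\section{Related work}
\label{sec:related}

\citet{orseau2010,orseau2013} shows that AIXI can stop exploring, and hence fails to be asymptotically optimal in the class of all computable environments. That leaves the question of whether it succeeds in restricted classes \citep[Section~5]{hutter2009}. \citet{leike2015} ask this for sequence prediction, bandits and ergodic Markov decision processes. They construct \emph{dogmatic} universal priors under which AIXI fails in these classes, and note that it does succeed at deterministic sequence prediction with horizon one. Their counterexamples rely on a specially chosen universal machine, whereas ours apply to every machine. Like Orseau, we first analyze the agent in one environment, and then pass to another that produces the same history. The new point is that the second environment can be a prediction task, with a complexity that we can control.

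The stopping complexity of \citet{vovk2017} and \citet{andreev2018} measures how hard it is to recognize a moment in time. \citet[Section~6]{ebtekar2026} use the associated stopping probability to lower bound the prior's belief in a change of regime, building on \citet{cohen2020}. Our \Cref{lem:restart} is their argument with a different regime after the change. An environment that imitates the prior up to some event also appears in the dogmatic prior. For passive prediction, \citet{chernov2007} bound the loss after a given history in terms of complexity conditional on that history.

Our two other lemmas deal with the fact that a universal prior can only be approximated from below. \Cref{lem:blocks} iterates the usual ``freezing'' proof of the chain rule for algorithmic probability, as presented for instance by \citet{bauwens2014}, along a binary tree. \Cref{lem:costly} bounds how much mass a universal prior can spend on outcomes that do not occur. \citet{bauwens2026} study related questions about enumerated flows of mass, in order to bound Solomonoff's error on selected bits. Their results concern a passive predictor, which does not have to learn how its guesses are rewarded.

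\section{Notation}
\label{sec:notation}

Let $\bits:=\{0,1\}$, and let $\Lambda$ be the empty string. We write $z_{1:t}:=z_1\ldots z_t$ and $z_{<t}:=z_{1:t-1}$. Logarithms are binary, and $\indic(\cdot)$ is the indicator function. The relations $\lplus$ and $\lmul$ denote inequality up to an additive constant and a constant factor, respectively.

Actions and rewards both lie in $\bits$. A \emph{history} is a string $h=a_1r_1\ldots a_tr_t$, and $h_{1:s}=h_{<s+1}$ denotes its first $s$ steps. An \emph{error} is a step with reward $0$. We identify an error with the prefix $ya0$ that it completes, where $y$ is the preceding history and $a$ is the action. A history \emph{ends at its $e$'th error} if it has $e$ errors and its last step is one of them. By convention, $\Lambda$ is the only history that ends at its $0$'th error.

An \emph{environment} is a function $\nu$ from histories to $[0,1]$ such that
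\[
\nu(ha0)+\nu(ha1)\le\nu(h)\qquad\text{for all $h$ and $a$.}
\]
Here $\nu(h)$ is the probability of the rewards in $h$, given its actions. A \emph{universal prior} is a lower semicomputable environment $\xi$ such that every lower semicomputable environment $\nu$ satisfies $\xi\ge w_\nu\nu$ for some constant $w_\nu>0$. This covers the prior induced by any universal chronological Turing machine \citep{hutter2005}. Throughout, $\xi$ is an arbitrary universal prior, and constants may depend on it. Note that $\xi(h)>0$ for all $h$.

A \emph{policy} $\pi$ maps histories to actions. We write $\prob_\nu^\pi$ and $\expect_\nu^\pi$ for probabilities and expectations when $\pi$ interacts with $\nu$. Thus, given $h$, a continuation $f$ whose actions agree with $\pi$ has probability $\nu(hf)/\nu(h)$.

A \emph{semimeasure} is a function $P:\bits^*\to[0,1]$ with $P(x0)+P(x1)\le P(x)$. Among the uniformly lower semicomputable families $(P_g)$ of semimeasures indexed by histories $g$, there is a family $(M_g)$ that dominates each of the others, up to a factor independent of $g$ \citep{li2019}. This is Solomonoff's a priori probability with side information $g$. Let $\KM(x):=-\log M_\Lambda(x)$. For a computable $z\in\bits^\infty$, let $K(z)$ be the length of the shortest self-delimiting program for $t\mapsto z_t$. Then $\KM(z_{1:T})\lplus K(z)$, uniformly in $z$ and $T$.

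Finally, we fix computable rational approximations $\xi^s\nearrow\xi$ and $M^s_g\nearrow M_g$ that are themselves environments and semimeasures, respectively, at every \emph{stage} $s\in\mathbb N$. To get them, take increasing lower approximations that vanish on strings longer than $s$, and raise their values, from the leaves to the root, just enough to satisfy the defining inequality.

\section{Agent definition}
\label{sec:agent}

In the prediction task for $z\in\bits^\infty$, the reward is $r_t=\indic(a_t=z_t)$. Every history $h$ \emph{reveals} a string $x(h)$, whose $t$'th bit is $a_t$ if $r_t=1$ and $1-a_t$ if $r_t=0$. The task is the environment $\mu_z(h):=\indic(x(h)\text{ is a prefix of }z)$. For a given policy, let $E_T(z)$ be the number of errors in the first $T$ steps of this task, and $E(z):=\sup_TE_T(z)$.

We will often use the following observation. If a policy generates $h$ in any environment whatsoever, then it also generates $h$ in the prediction task for any $z$ that extends $x(h)$.

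AIXI with horizon one maximizes the probability that its next reward is $1$. Since $\xi$ need not conserve mass, this probability can be taken to be either
\[
\xi(1\mid ha):=\frac{\xi(ha1)}{\xi(h)}
\qquad\text{or}\qquad
\bar\xi(1\mid ha):=\frac{\xi(ha1)}{\xi(ha0)+\xi(ha1)}.
\]
Because $\bar\xi(1\mid ha)\ge\xi(1\mid ha)$, the next definition includes both versions, with any rule for breaking ties.

\begin{definition}
A policy $\pi$ is a \emph{myopic AIXI} if at every history $h$, the action $a=\pi(h)$ satisfies $\bar\xi(1\mid ha)\ge\xi(1\mid ha')$ for both $a'\in\bits$.
\end{definition}

For such $a$ and either $a'$, the bounds $\xi(ha0)\le\xi(ha0)+\xi(ha1)\le\xi(h)$ give
\begin{align}
\xi(ha1)&\ge\xi(1\mid ha')\,\xi(ha0),\label{eq:greedy1}\\
\xi(ha0)&\le\xi(h)-\xi(ha'1).\label{eq:greedy2}
\end{align}

To model an agent with foresight, we define a \emph{discount} to be a sequence $\gamma_t\ge0$ whose tails $\Gamma_t:=\sum_{u\ge t}\gamma_u$ are finite, positive, and uniformly computable. Examples are the geometric discounts $\gamma_t=\gamma^t$ with computable $\gamma\in(0,1)$, and $\gamma_t=t^{-2}$. The value function is
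\[
V_\nu^\pi(h_{<t}):=\frac1{\Gamma_t}\sum_{u\ge t}\gamma_u\,\prob_\nu^\pi(r_u=1\mid h_{<t}),
\]
so undefined rewards count as $0$, as in \citet{leike2015} and \citet{ebtekar2026}.

\begin{definition}
A policy $\pi$ is a \emph{discounted AIXI} if $V_\xi^\pi(h)\ge V_\xi^{\pi'}(h)$ for all histories $h$ and policies $\pi'$.
\end{definition}

Such a policy exists for every discount \citep[Section~2]{leike2015}.

\section{Capability analysis}
\label{sec:capability}

Our main positive result replaces Hutter's exponential bound with a nearly quadratic one. It applies at all finite times, and to incomputable sequences as well.

\begin{theorem}[Capability]
\label{thm:upper}
For every $\epsilon>0$, there is a constant $C$ such that every myopic AIXI satisfies
\[
E_T(z)\le C\,k^2(\log\log k)^{1+\epsilon}
\]
for all $z\in\bits^\infty$, all $T$, and all $k\ge\max(4,\,\KM(z_{1:T}))$. In particular, for computable $z$ with $K(z)\ge4$,
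\[
E(z)\lmul K(z)^2\,(\log\log K(z))^{1+\epsilon}.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:proofs}, and combines three lemmas. To motivate them, recall the argument for the exponential bound. The true environment contributes about $2^{-K(z)}$ to the prior's belief that the correct guess will be rewarded. By \eqref{eq:greedy2}, each error then removes at least this much mass from $\xi$. To do better, we need a larger source of belief in the correct guess. A change of regime supplies one, since the moment of the $e$'th error is no harder to describe than $e$.

\begin{lemma}[Restart]
\label{lem:restart}
Let $\sigma:\{0,1,2,\ldots\}\to[0,1]$ be lower semicomputable, with $\sum_e\sigma(e)\le1$. There is a constant $c_\sigma\in(0,1]$ such that for all $e$, every history $g$ that ends at its $e$'th error, and every continuation $f$,
\[
\xi(gf)\ge c_\sigma\,\sigma(e)\,\xi(g)\,M_g(x(f)).
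\]
\end{lemma}

\begin{proof}
If $h$ has fewer than $e$ errors, let $\nu_e(h):=\xi(h)$. Otherwise, write $h=gf$ where $g$ ends at its $e$'th error, and let $\nu_e(h):=\xi(g)M_g(x(f))$. In the first case, $\nu_e(har)\le\xi(har)$ for all $a$ and $r$. In the second, $x(fa0)$ and $x(fa1)$ are the two one-bit extensions of $x(f)$. Either way, $\nu_e(ha0)+\nu_e(ha1)\le\nu_e(h)$. Hence $\sum_e\sigma(e)\nu_e$ is a lower semicomputable environment, and $\xi$ dominates it.
\end{proof}

A restart is useful when the bits that follow it are simple given the past. If a string of complexity $k$ is cut into $k$ blocks, we expect a typical block to carry $O(1)$ bits of new information. Applying the chain rule block by block would lose $O(\log k)$ bits each time, which we cannot afford. Applying it along a balanced binary tree loses only $O(1)$ bits per block.

\begin{lemma}[Simple blocks]
\label{lem:blocks}
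There is a constant $c_1\in(0,1]$ with the following property. Let $k$ and $d$ be powers of two, let $h$ end at its $kd$'th error, and suppose $\KM(x(h))\le k$. Let $g_j$ be the prefix of $h$ that ends at its $jd$'th error, and let $x_j$ be the string revealed between $g_{j-1}$ and $g_j$. Then $M_{g_{j-1}}(x_j)\ge c_1$ for at least half of the indices $j\in\{1,\ldots,k\}$.
\end{lemma}

Suppose we give each of the $k$ restarts a weight of about $1/k$. Then every error in a simple block costs $\xi$ a fraction of about $1/k$ of its mass. As this mass cannot fall much below $2^{-k}$, there are at most about $k^2$ errors. Sharing the weights $\sigma$ among all scales $k$ loses slightly more than a factor of $\log k$. Our last lemma wins back $\log k$, by showing that a universal prior cannot lose much of its mass in small installments. Call an error $ya0$ \emph{$\theta$-costly} if $\xi(ya1)>\theta\,\xi(ya0)$.

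\begin{lemma}[Costly errors]
\label{lem:costly}
Let $\ell\ge1$ be an integer, and let $h$ be any history with $n$ errors, at least half of which are $2^{-\ell}$-costly. Then, with a constant that depends only on $\xi$,
\[
n\lmul 2^\ell\left(\ell+\frac1\ell\log\frac1{\xi(h)}\right).
\]
\end{lemma}

\section{Failure analysis}
\label{sec:failure}

All of our negative results come from environments in which action $0$ pays a modest income and action $1$ pays nothing. The agent gives up this income only when $\xi$ promises something better, and every broken promise lowers the ratio of $\xi$ to the true environment.

\begin{lemma}[Myopic handcuffs]
\label{lem:myopic}
Let $\delta_t\in(0,1)$ be a computable sequence. Let $\mu$ be the environment in which action $1$ always earns $0$, while action $0$ at time $t$ earns $1$ with probability $\delta_t$, independently of the past. Then every myopic AIXI $\pi$ satisfies
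\[
\expect_\mu^\pi\left[\sum_{t=1}^\infty\delta_ta_t\right]\le\frac1{w_\mu}.
\]
\end{lemma}

\begin{proof}
Let $Y_t:=\xi(h_{<t})/\mu(h_{<t})$. If $a_t=0$, then $\expect_\mu^\pi[Y_{t+1}\mid h_{<t}]\le Y_t$, since $\xi$ is an environment. If $a_t=1$, then $r_t=0$ with certainty, so \eqref{eq:greedy2} with $a'=0$ gives
\[
Y_{t+1}=\frac{\xi(h_{<t}10)}{\mu(h_{<t})}
\le Y_t-\frac{\xi(h_{<t}01)}{\mu(h_{<t})}
\le Y_t-w_\mu\delta_t.
\]
Thus $w_\mu\expect_\mu^\pi[\delta_ta_t]\le\expect_\mu^\pi[Y_t-Y_{t+1}]$. Now sum over $t$, using $Y_1\le1$ and $Y_t\ge0$.
\end{proof}

If $\delta_t\approx t^{-1/2}$, then in $n$ steps the agent is rewarded about $\sqrt n$ times, and tries action $1$ at most about $\sqrt n$ times. A history of this kind consists almost entirely of errors, yet it has a short description. This refutes Hutter's conjecture.

\begin{theorem}[Quadratically many errors]
\label{thm:lower}
For every myopic AIXI, there are a constant $c>0$ and infinitely many sequences $z$, each with only finitely many zeros, such that
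\[
E(z)\ge c\,\frac{K(z)^2\log\log K(z)}{\log K(z)}.
\]
\end{theorem}

\begin{proof}
For $i\ge2$, let $u_i:=\sqrt{i\log i}$ and $N_i:=2^i/u_i$. Set $\delta_t:=2^{-i}/u_i$, where $i\ge2$ is least such that $t\le4^i$. Run the agent in the environment of \Cref{lem:myopic}, and let
\[
J_i:=\sum_{t\le4^i}a_t,\qquad R_i:=\sum_{t\le4^i}r_t.
\]
Since $u_i$ is increasing, \Cref{lem:myopic} implies that almost surely,
\[
\sum_{i\ge2}\frac1{i\log i}\cdot\frac{J_i}{N_i}
=\sum_{t\ge1}a_t\sum_{i\ge2:\;4^i\ge t}\frac{2^{-i}}{u_i}
\le2\sum_{t\ge1}\delta_ta_t<\infty.
\]
The series $\sum_i1/(i\log i)$ diverges, so $J_i\le N_i$ for infinitely many $i$.

We can realize the rewards as $r_t=(1-a_t)Z_t$, with independent $Z_t\sim\mathrm{Bernoulli}(\delta_t)$. The mean and the variance of $\sum_{t\le4^i}Z_t$ are both at most $\sum_{j=2}^iN_j\lmul N_i$. By Chebyshev's inequality, this sum exceeds its mean by $N_i$ with probability $O(1/N_i)$. By the Borel--Cantelli lemma, $R_i\lmul N_i$ almost surely.

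Fix an infinite history with both properties. For each $i$ with $J_i\le N_i$, let $z^{(i)}$ be $x(h_{1:4^i})$ followed by infinitely many ones. A step with $a_t=r_t=0$ reveals the bit $1$. So $z^{(i)}$ has at most $J_i+R_i\lmul N_i$ zeros, and listing their positions shows that
\[
K(z^{(i)})\lmul iN_i=2^i\sqrt{i/\log i}.
\]
In the prediction task for $z^{(i)}$, the agent reproduces $h_{1:4^i}$. Hence $E(z^{(i)})\ge4^i-R_i\ge4^i/2$ for large $i$. By \Cref{thm:upper}, it follows that $K(z^{(i)})\to\infty$. The function $\varphi(k):=k^2\log\log k/\log k$ is eventually increasing, so for large $i$,
\[
\varphi(K(z^{(i)}))\lmul 4^i\cdot\frac{i}{\log i}\cdot\frac{\log i}{i}=4^i\le2E(z^{(i)}).\qedhere
\]
\end{proof}

An agent that cares about the future can be held more firmly, by making action $1$ forfeit its income for a long time. The penalty must eventually end, so that the history returns to a simple pattern.

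\begin{lemma}[Discounted handcuffs]
\label{lem:discounted}
Fix a discount, a constant $v>0$, and a computable sequence $\delta_t\in[0,1]$ such that
\begin{equation}
\label{eq:income}
\sum_{u\ge t}\gamma_u\delta_u\ge v\,\Gamma_t\qquad\text{for all }t.
\end{equation}
Choose a computable function $\tau(t)>t$ with $\Gamma_{\tau(t)}<\Gamma_t/t$. Let $\mu$ be the following environment, in which time $1$ is \emph{free}. At a free time $t$:
\begin{itemize}
\item Action $0$ earns $1$ with probability $\delta_t$, and time $t+1$ is free.
\item Action $1$ starts a \emph{penalty}. The rewards at times $t,\ldots,\tau(t)-1$ are $0$ regardless of the actions, and the next free time is $\tau(t)$.
\end{itemize}
Then every discounted AIXI $\pi$ almost surely starts only finitely many penalties in $\mu$.
\end{lemma}

\begin{proof}
The ratio $Y_t:=\xi(h_{<t})/\mu(h_{<t})$ is a non-negative supermartingale under $\prob_\mu^\pi$, so it almost surely has a finite limit. Let $\pi_0$ be the policy that always takes action $0$. The quantity $\nu(h)V_\nu^{\pi_0}(h)$ is a non-negative linear combination of values of $\nu$. At a free time $t$, the optimality of $\pi$, the bound $\xi\ge w_\mu\mu$ and \eqref{eq:income} therefore give
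\[
Y_tV_\xi^\pi(h_{<t})\ge Y_tV_\xi^{\pi_0}(h_{<t})\ge w_\mu V_\mu^{\pi_0}(h_{<t})\ge w_\mu v.
\]
Now suppose that $\pi$ starts a penalty at time $t$. Given $h_{<t}$, the continuation to $h_{<\tau(t)}$ has probability $1$ under $\mu$, and hence probability $Y_{\tau(t)}/Y_t$ under $\xi$. All of its rewards are $0$, so
\[
V_\xi^\pi(h_{<t})\le1-\frac{Y_{\tau(t)}}{Y_t}+\frac{\Gamma_{\tau(t)}}{\Gamma_t}.
\]
Combining the two bounds yields $w_\mu v\le Y_t-Y_{\tau(t)}+Y_t/t$. The right-hand side almost surely tends to $0$, so this can hold only finitely often.
\end{proof}

\begin{theorem}[Discounting]
\label{thm:discount}
A discounted AIXI satisfies $E(z)<\infty$ for all computable $z$ if and only if $\Gamma_{t+1}/\Gamma_t\to0$.

Moreover, suppose that $\gamma_t$ is non-increasing and $\inf_t\Gamma_{t+1}/\Gamma_t>0$, as holds for geometric discounts and for $\gamma_t=t^{-2}$. Then for every integer $q\ge2$, there is an eventually periodic sequence $z$ with $E_T(z)/T\to1-1/q$.
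\end{theorem}

\begin{proof}
First suppose that $\Gamma_{t+1}/\Gamma_t\to0$, and run the agent $\pi$ on a computable $z$. The policy that always guesses $z_t$ has value $1$ in $\mu_z$, so as above, $\xi(h_{<t})V_\xi^\pi(h_{<t})\ge w_{\mu_z}$. If step $t$ is an error, then $V_\xi^\pi(h_{<t})\le1-\xi(h_{1:t})/\xi(h_{<t})+\Gamma_{t+1}/\Gamma_t$, and so
\[
w_{\mu_z}\le\xi(h_{<t})-\xi(h_{1:t})+\Gamma_{t+1}/\Gamma_t.
\]
Since $\xi(h_{<t})$ converges, the right-hand side tends to $0$. Hence $E(z)<\infty$.

For the remaining claims, suppose that $S$ is a decidable set of times for which $\delta_t:=\indic(t\notin S)$ satisfies \eqref{eq:income}. The environment of \Cref{lem:discounted} is then deterministic. In the history that $\pi$ generates there, $a_t=0$ and $r_t=\delta_t$ for all large $t$. Let $z$ be the sequence revealed by this history. Then $z_t=\indic(t\in S)$ for all large $t$, so $z$ is computable. In the prediction task for $z$, the agent reproduces the same history. With finitely many exceptions, it therefore errs exactly at the times in $S$. It remains to choose $S$.

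If $\Gamma_{t+1}/\Gamma_t\not\to0$, there is a rational $\rho\in(0,1)$ with $\Gamma_{t+1}>\rho\Gamma_t$ for infinitely many $t$. Among these, we can effectively find $t_1<t_2<\cdots$ with $\Gamma_{t_{j+1}}<(\rho/2)\Gamma_{t_j}$. The set $S:=\{t_1,t_2,\ldots\}$ is infinite and decidable. If $t_j$ is its least element with $t_j\ge t$, then
\[
\sum_{u\in S,\;u\ge t}\gamma_u\le\gamma_{t_j}+\Gamma_{t_{j+1}}\le(1-\rho/2)\Gamma_{t_j}\le(1-\rho/2)\Gamma_t.
\]
So \eqref{eq:income} holds with $v=\rho/2$, and $E(z)=\infty$.

Finally, suppose that $\gamma_t$ is non-increasing and $\rho:=\inf_t\Gamma_{t+1}/\Gamma_t>0$. Let $S$ be the set of times not divisible by $q$. Each $\gamma_u$ is at least the average of $\gamma_u,\ldots,\gamma_{u+q-1}$, so
\[
\sum_{u\notin S,\;u\ge t}\gamma_u\ge\Gamma_{t+q}/q\ge\rho^q\,\Gamma_t/q.
\]
Again \eqref{eq:income} holds. The resulting $z$ is eventually periodic, and $S$ has density $1-1/q$.
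\end{proof}

Once the sequence is noisy, no choice of discount helps.

\begin{theorem}[Noise]
\label{thm:noise}
Let $p\in(1/2,1)$ be computable, and let the bits $z_t$ be independent with $\prob(z_t=1)=p$. Every myopic or discounted AIXI has a positive probability of guessing $0$ at all but finitely many times.
\end{theorem}

\begin{proof}
Apply \Cref{lem:myopic} or \Cref{lem:discounted} with $\delta_t:=1-p$, regarding every time as free in the former case. In $\mu$, almost surely, all sufficiently late times are free and have action $0$. There are countably many finite histories. Hence there is one, say $g$, such that with positive probability the interaction with $\mu$ begins with $g$, and all later times are free and have action $0$.

In the prediction task, either reward has probability at least $1-p$ after either action, so $g$ occurs with positive probability. After $g$, action $0$ earns independent $\mathrm{Bernoulli}(1-p)$ rewards in both environments, for as long as it is repeated. The conditional probability that the agent repeats it forever is therefore the same in both.
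\end{proof}

The task in \Cref{thm:noise} is also a two-armed Bernoulli bandit, and thus an ergodic Markov decision process with one state. So the questions of \citet{leike2015}, whether AIXI succeeds in every bandit, ergodic Markov decision process or sequence prediction task, have negative answers for every universal machine.

\section{Discussion}
\label{sec:discussion}

The sequences in \Cref{thm:lower} are easy to predict. On their first $n=4^i$ bits, always guessing $1$ makes $O(\sqrt n)$ errors, while AIXI is right only $O(\sqrt n)$ times. AIXI's behavior is nonetheless reasonable from its own point of view, since the guess $1$ fails every time it is tried. The agent lacks the knowledge that the other guess would have received the opposite reward. \Cref{thm:upper,thm:lower} show that, for a myopic agent, the price of lacking this knowledge is roughly to square the number of errors.

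It has long been known that a Bayesian with a geometric discount can settle on the worse arm of a bandit \citep{rothschild1974}. With an unbounded effective horizon, a Bayesian whose prior contains only ergodic Markov decision processes does learn to act optimally \citep[Theorem~5.38]{hutter2005}. \Cref{thm:noise} shows that this guarantee is lost under every universal prior. In particular, finding a natural universal machine would not restore it.

Our results have some limitations. The bounds for the myopic agent differ by a factor of $\log K\,(\log\log K)^\epsilon$. We have not determined the exact order within this range, nor whether it depends on the machine. The constant in \Cref{thm:upper} depends on $\xi$, and we have made no attempt to keep it small.

We have also restricted attention to Hutter's original task, with binary actions and rewards and no further observations. \Cref{thm:discount} covers time-consistent discounting. It does not cover an agent that replans at each step with a fixed lookahead of two or more steps, because such an agent need not carry out the plan whose value it computed.

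\section{Conclusion}
\label{sec:conclusion}

A universal prior never stops anticipating changes of regime, but it has a limited budget for them. We used these two facts to show that, for every universal machine, the worst-case number of prediction errors of myopic AIXI is $K^{2+o(1)}$. This is exponentially smaller than the previous bound, and polynomially larger than Hutter conjectured. We also characterized the discounts under which AIXI learns every computable sequence. Natural next steps are to close the logarithmic gap, and to look for polynomial error bounds in tasks with side information.

\appendix

\section{Capability proofs}
\label{apx:proofs}

We prove \Cref{lem:blocks,lem:costly}, and then combine them with \Cref{lem:restart}.

\begin{proof}[Proof of \Cref{lem:blocks}]
\emph{Step 1: a single split.}
Suppose $g$ ends at its $e$'th error, where $e\ge1$. Let $e^-$ be $e$ minus the largest power of two that divides $e$. Let $g^-$ be the prefix of $g$ that ends at its $e^-$'th error, and let $u$ be the string revealed between $g^-$ and $g$. Both $g^-$ and $u$ are computable from $g$. For $j\ge0$ and $v\in\bits^*$, define
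\[
P_{g,j}(v):=2^j\sup\left\{M^s_{g^-}(uv):\;s\in\mathbb N,\ M^s_{g^-}(u)\le2^{-j}\right\},
\]
with $\sup\emptyset:=0$. Each $P_{g,j}$ is either zero or an increasing limit of semimeasures, so it is a semimeasure. It is lower semicomputable uniformly in $g$ and $j$. Let $P_g:=\sum_{j\ge0}(j+2)^{-2}P_{g,j}$, and let $P_g:=0$ for all other histories $g$. Then $(M_g)$ dominates $(P_g)$.

Write $\kappa:=-\log M_{g^-}(u)\ge0$. For $j=\lfloor\kappa\rfloor$, every stage $s$ is allowed in the supremum, so $P_g(v)\ge(\kappa+2)^{-2}\,2^{\kappa-1}M_{g^-}(uv)$. Hence there is a constant $c_2\ge0$ such that for all such $g$ and all $v$,
\begin{equation}
\label{eq:split}
\kappa-\log M_g(v)\le-\log M_{g^-}(uv)+2\log(\kappa+2)+c_2.
\end{equation}

\emph{Step 2: repeated halving.}
For $0\le p<q\le k$, let $\kappa(p,q):=-\log M_{g_p}(x_{p+1}\ldots x_q)$. For $0\le l\le\log k$, divide $(0,k]$ into $2^l$ intervals $(p,q]$ of length $k_l:=k/2^l$, and let $A_l$ be the average of $\kappa(p,q)$ over these intervals.

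Let $(p,q]$ be one of them, with $l<\log k$, and let $m$ be its midpoint. Since $k$ and $d$ are powers of two, the largest power of two dividing $md$ is $(m-p)d$. Thus $g_m^-=g_p$. By \eqref{eq:split} and $\kappa(p,m)\le\kappa(p,q)$,
\[
\kappa(p,m)+\kappa(m,q)\le\kappa(p,q)+2\log(\kappa(p,q)+2)+c_2.
\]
Averaging and using the concavity of the logarithm,
\begin{equation}
\label{eq:recursion}
A_{l+1}\le A_l/2+\log(A_l+2)+c_2/2.
\end{equation}

Fix $\beta>0$ with $\beta/5\ge\log(\beta+3)+2+c_2/2$. We claim that $A_l\le k_l+\beta\sqrt{k_l}$. This holds for $l=0$, as $A_0=\KM(x(h))\le k$. If it holds for $l$, then $A_l+2\le(\beta+3)k_l$, because $k_l\ge1$. Using $\log k_l\le2\sqrt{k_l}$ in \eqref{eq:recursion},
\begin{align*}
A_{l+1}
&\le\frac{k_l}2+\left(\frac\beta2+\log(\beta+3)+2+\frac{c_2}2\right)\sqrt{k_l}\\
&\le\frac{k_l}2+\frac{7\beta}{10}\sqrt{k_l}
\;\le\;k_{l+1}+\beta\sqrt{k_{l+1}}.
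\end{align*}
This proves the claim. For $l=\log k$, it says that the non-negative numbers $\kappa(j-1,j)$ have an average of at most $1+\beta$. At least half of them are therefore at most $2+2\beta$, and we can take $c_1:=2^{-2-2\beta}$.
\end{proof}

For the next proof, call a finite set $X$ of histories \emph{compatible} if no member is a proper prefix of another, and any two distinct members first differ in a reward. If all members of a compatible set $X$ extend $g$, then every environment $\nu$ satisfies
\begin{equation}
\label{eq:compatible}
\sum_{h\in X}\nu(h)\le\nu(g).
\end{equation}
Indeed, either $X=\{g\}$, or all members of $X$ take the same action $a$ after $g$. In the latter case, we apply induction to the members extending $ga0$ and to those extending $ga1$.

The idea is that a stretch of history with many costly errors, but no large drop in $\xi$, leaks mass into many light branches. We build an environment that does not leak this mass. If there were too many such stretches, that environment would outgrow $\xi$.

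\begin{proof}[Proof of \Cref{lem:costly}]
Let $\theta:=2^{-\ell}$, $D:=2^{28}$, $B:=D/\theta$, and $\lambda:=16/D=2^{-24}$. Say that a history is at \emph{level} $j$ if it ends at its $jB$'th error. If $g'$ is at level $j\ge1$ and $g$ is its prefix at level $j-1$, we call $g$ the \emph{parent} of $g'$. We say that $g'$ is \emph{$s$-wasteful} if
\begin{enumerate}
\item[(W1)] $\xi^s(g')>\theta\,\xi^s(g)$, and
\item[(W2)] at least $B/4$ of the $B$ errors $ya0$ between $g$ and $g'$ satisfy $\xi^s(ya1)>\theta\,\xi^s(ya0)$.
\end{enumerate}
This property is decidable, given $\ell$, $s$ and $g'$.

\medskip
\emph{Step 1: a single level.}
Let $X$ be a compatible set of histories with a common parent $g$. Suppose that each $g'\in X$ is $s(g')$-wasteful, for some stage $s(g')\le s$. We claim that
\begin{equation}
\label{eq:onelevel}
\sum_{g'\in X}\xi^{s(g')}(g')\le\lambda\,\xi^s(g).
\end{equation}
By (W1), $\xi^{s(g')}(g)\ge\xi^{s(g')}(g')>0$. We can therefore partition $X$ into the classes
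\[
X_\alpha:=\{g'\in X:\;\alpha/2<\xi^{s(g')}(g)\le\alpha\},
\qquad\alpha\in\{2^{-j}\xi^s(g):\;j\ge0\}.
\]
Fix a non-empty class, and let $s^*$ be the largest stage $s(g')$ among its members, so that $\xi^{s^*}(g)\le\alpha$. By (W1), each $g'\in X_\alpha$ has $\xi^{s^*}(g')\ge\xi^{s(g')}(g')>\theta\alpha/2$. Thus \eqref{eq:compatible} gives $|X_\alpha|\le2/\theta$.

Say that $g'\in X_\alpha$ \emph{charges} $ya$ if $ya0$ is one of the errors counted in (W2) for $g'$ at stage $s(g')$, and no member of $X_\alpha$ extends $ya1$. Every other member of $X_\alpha$ departs from $g'$ at just one position. So $g'$ charges at least $B/4-2/\theta\ge D/(8\theta)$ strings.

Given a charged string $ya$, let $s'\le s^*$ be the largest stage $s(g')$ among the $g'$ that charge it. These $g'$ all extend $ya0$, so by \eqref{eq:compatible} and (W2),
\begin{equation}
\label{eq:charge}
\sum_{g'\text{ charging }ya}\xi^{s(g')}(g')
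\le\xi^{s'}(ya0)
\le\frac{\xi^{s'}(ya1)}\theta
\le\frac{\xi^{s^*}(ya1)}\theta.
\end{equation}

Next, we check that the histories $ya1$, with $ya$ charged, form a compatible set. Let $ya$ and $y'a'$ be distinct charged strings, and note that both are prefixes of members of $X_\alpha$. If neither is a prefix of the other, they first differ in a reward, because $X_\alpha$ is compatible. Otherwise, say $ya$ is a proper prefix of $y'a'$. No member of $X_\alpha$ extends $ya1$, so $y'$ extends $ya0$. Again, $ya1$ and $y'a'1$ first differ in a reward.

Summing \eqref{eq:charge} over all charged strings and applying \eqref{eq:compatible},
\[
\frac D{8\theta}\sum_{g'\in X_\alpha}\xi^{s(g')}(g')\le\frac{\xi^{s^*}(g)}\theta\le\frac\alpha\theta.
\]
Hence $X_\alpha$ contributes at most $8\alpha/D$ to the left-hand side of \eqref{eq:onelevel}. The values of $\alpha$ sum to $2\xi^s(g)$, which proves \eqref{eq:onelevel}.

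\medskip
\emph{Step 2: many levels.}
Fix $m\ge1$ and $I\subseteq\{1,\ldots,m\}$. For a history $f$ at level $m$, call a stage $s$ \emph{admissible} if the prefixes of $f$ at the levels in $I$ are all $s$-wasteful. Let $F(f)$ be the supremum of $\xi^s(f)$ over the admissible stages, or $0$ if there are none. We claim that every compatible set $X$ of histories at level $m$ satisfies
\begin{equation}
\label{eq:manylevels}
\sum_{f\in X}F(f)\le\lambda^{|I|}.
\end{equation}

Discard the members of $X$ that have no admissible stage, and assume that some remain. Choose any admissible stage $s(f)$ for each of them. For every prefix $g$ of a member of $X$, let $s(g)$ be the largest $s(f)$ among the $f\in X$ that extend $g$. We show by downward induction on $j$ that if such a prefix $g$ is at level $j$, then
\[
\sum_{f\in X\text{ extending }g}\xi^{s(f)}(f)\le\lambda^{|I\cap(j,m]|}\,\xi^{s(g)}(g).
\]
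For $j=m$, this is an equality. For $j<m$, consider the prefixes $g'$ of members of $X$ that have parent $g$. They form a compatible set, and $s(g')\le s(g)$. By the induction hypothesis, the left-hand side is at most
\[
\lambda^{|I\cap(j+1,m]|}\sum_{g'}\xi^{s(g')}(g').
\]
If $j+1\notin I$, the last sum is at most $\xi^{s(g)}(g)$ by \eqref{eq:compatible}. If $j+1\in I$, then each $g'$ is $s(g')$-wasteful, since $s(g')$ is admissible for some extension of $g'$. In that case, the sum is at most $\lambda\,\xi^{s(g)}(g)$ by \eqref{eq:onelevel}. This completes the induction. Taking $g=\Lambda$, and then the supremum over all choices of stages, proves \eqref{eq:manylevels}.

\medskip
\emph{Step 3: a competing environment.}
Define
\[
\nu_{\ell,m,I}(g):=\lambda^{-|I|}\sup_X\sum_{f\in X}F(f),
\]
where $X$ ranges over the compatible sets of histories at level $m$ that extend $g$, including the empty set. By \eqref{eq:manylevels}, this function is at most $1$. The union of a compatible set extending $ga0$ and one extending $ga1$ is a compatible set extending $g$, so $\nu_{\ell,m,I}$ is an environment. It is lower semicomputable uniformly in $\ell$, $m$ and $I$. Hence
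\[
\nu:=\sum_{\ell\ge1}\;\sum_{m\ge1}\;\sum_{I\subseteq\{1,\ldots,m\}}2^{-\ell}4^{-m}\,\nu_{\ell,m,I}
\]
is a lower semicomputable environment that depends only on $\xi$. For every $f$ at level $m$, the choice $X=\{f\}$ gives
\begin{equation}
\label{eq:outgrow}
\xi(f)\ge w_\nu\,2^{24|I|-2m-\ell}\,F(f).
\end{equation}

\medskip
\emph{Step 4: counting.}
Now let $h$ be the history in the statement. Put $\kappa:=-\log\xi(h)$ and $m:=\lfloor n/B\rfloor$. Since $n<(m+1)D\,2^\ell$, it suffices to show that
\[
m\le\max\left(8,\;\frac{8\kappa}\ell,\;\ell+\log\frac1{w_\nu}\right).
\]
Assume that $m\ge8$ and $m\ge8\kappa/\ell$, and let $g_j$ be the prefix of $h$ at level $j$. The history $g_m$ contains at least $mB-n/2\ge(m-1)B/2$ errors that are $\theta$-costly. Let $m_1$ be the number of indices $j\in\{1,\ldots,m\}$ such that at least $B/4$ of them lie between $g_{j-1}$ and $g_j$. Then
\[
m_1B+(m-m_1)B/4\ge(m-1)B/2,
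\]
so $m_1\ge(m-2)/3\ge m/4$. Moreover, $\xi$ is non-increasing along $h$, so at most $\kappa/\ell\le m/8$ indices $j$ have $\xi(g_j)\le\theta\,\xi(g_{j-1})$.

Thus, there is a set $I$ of at least $m/8$ indices $j$ for which $g_j$ satisfies (W1) and (W2) with $\xi$ in place of $\xi^s$. These conditions involve finitely many strict inequalities, so all sufficiently large stages are admissible for $g_m$, and $F(g_m)=\xi(g_m)>0$. By \eqref{eq:outgrow}, $1\ge w_\nu2^{m-\ell}$, as required.
\end{proof}

\begin{proof}[Proof of \Cref{thm:upper}]
We may assume that $\epsilon$ is rational. For $i\ge4$, let
\[
b_i:=\frac{c_0}{i\,(\log i)^{1+\epsilon/2}},
\]
where $c_0>0$ is a rational small enough that $\sum_ib_i\le1$. Choose a computable sequence $d_i$ of powers of two with
\[
2^i(\log i)^{1+\epsilon}\le d_i\le4\cdot2^i(\log i)^{1+\epsilon}.
\]
We will apply \Cref{lem:restart} with the weights
\[
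\sigma(e):=\sum_{i\ge4}b_i2^{-i}\,\indic\big(e\in\{0,\,d_i,\,2d_i,\ldots,(2^i-1)d_i\}\big),
\]
which are lower semicomputable and sum to at most $1$. All constants below depend only on $\xi$ and $\epsilon$.

Suppose that $\KM(z_{1:T})\le2^i$, and that the agent makes at least $n:=2^id_i$ errors by time $T$. We show that $i$ is bounded by a constant. Let $h$ be the agent's history up to its $n$'th error. Then $\KM(x(h))\le2^i$, so \Cref{lem:blocks} applies with $2^i$ blocks of $d_i$ errors each. At least $n/2$ of the errors lie in blocks $j$ with $M_{g_{j-1}}(x_j)\ge c_1$.

Let $ya0$ be such an error, and let $a':=1-a$ be the correct guess. The history $ya'1$ reveals the same string as $ya0$. So $ya'1=g_{j-1}f$, where $x(f)$ is a prefix of $x_j$. By \Cref{lem:restart} and $\xi(g_{j-1})\ge\xi(y)$,
\[
\xi(1\mid ya')
\ge c_\sigma\,\sigma\big((j-1)d_i\big)\,M_{g_{j-1}}(x(f))
\ge c_\sigma c_1b_i2^{-i}.
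\]
Let $\ell$ be the least integer with $2^{-\ell}<c_\sigma c_1b_i2^{-i}$. By \eqref{eq:greedy1}, the error $ya0$ is $2^{-\ell}$-costly. Hence at least half of the errors in $h$ are $2^{-\ell}$-costly.

We have $2^\ell\lmul2^i/b_i$ and $i\le\ell\lmul i$. Also $-\log\xi(h)\lplus\KM(x(h))\le2^i$, because $g\mapsto M_\Lambda(x(g))$ is a lower semicomputable environment. Therefore, \Cref{lem:costly} gives
\[
4^i(\log i)^{1+\epsilon}\le n
\lmul\frac{2^i}{b_i}\left(i+\frac{2^i}i\right)
\lmul4^i(\log i)^{1+\epsilon/2}.
\]
This is impossible once $i\ge i_0$, for some constant $i_0\ge4$.

Finally, given $k\ge\max(4,\,\KM(z_{1:T}))$, take $i:=\max(i_0,\,\lceil\log k\rceil)$. Then $\KM(z_{1:T})\le2^i$, and so
\[
E_T(z)<2^id_i\le4\cdot4^i(\log i)^{1+\epsilon}\lmul k^2(\log\log k)^{1+\epsilon}.
\]
The statement for computable $z$ follows from $\KM(z_{1:T})\lplus K(z)$.
\end{proof}

\end{document}
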